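\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Arg}{Arg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Finite and infinite topology of reachable sets of nonlinear differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary tracking follows a reachable set through changes of its topology. We ask whether there is, at a typical time, a finite topology to be found. For planar Lipschitz differential inclusions with a convex compact initial set and convex compact values that are not singletons, we prove that the number of holes of the reachable set is integrable in time. If the values have interior points, then at almost every time the reachable set is a disc with finitely many holes, and the fully discrete Euler scheme, followed by a simple filter, returns their exact number for all sufficiently small step sizes. This fails in $\R^3$, where we construct a time-dependent $C^\infty$ vector field, perturbed by a cube, whose reachable set from a point has infinitely many holes at every time of an interval. In $\R^{19}$, we construct an autonomous polynomial control system with full-dimensional velocity sets along its solutions whose reachable sets have first homology of uncountable rank throughout an interval.
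\end{abstract}

\section{Introduction}

We study the reachable sets
\[\RR(t)=\{x(t): x(\cdot)\text{ solves \eqref{odi}}\}\]
of a differential inclusion
\begin{equation}\label{odi}
x'(t)\in F(t,x(t)),\quad x(0)\in X_0,
\end{equation}
in $\R^d$. The right-hand side is locally Lipschitz with convex and compact values, and $X_0$ is convex and compact. A \emph{hole} of a compact set is a bounded component of its complement, and $b(t)\in\{0,1,\ldots,\infty\}$ denotes the number of holes of $\RR(t)$.

The boundary Euler scheme of Rieger \cite{Rieger}, developed further in \cite{RW}, stores only the boundary of a discrete reachable set and one exterior layer. It remains correct when holes form or close, and Section 5.2 of \cite{Rieger} shows it passing through the formation of a hole in a planar example. The theorems of that paper compare two discrete objects, and the available error estimates concern the Hausdorff distance. They leave open whether the holes that are computed are the holes of $\RR(t)$. Behind this lies a question about the inclusion itself. Two smooth fronts can touch in a complicated set, so nothing can be expected at every time. But is the topology of $\RR(t)$ finite at almost every time, and can it then be computed?

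\medskip

The known answers concern distance functions. For $x'\in B_1(0)$ and an arbitrary compact initial set, Ferry \cite{Ferry} proved that $\partial\RR(t)$ is a manifold for almost every $t$ if $d\le3$, and he found a Cantor set in $\R^4$ for which this fails. Fu \cite{Fu} sharpened the positive part, and \cite{RZ} extends it to other geometries.

For smooth Riemannian metrics and smooth initial sets, the critical values of the distance function form a null set. This was shown in low dimensions by Itoh and Tanaka \cite{IT} and in all dimensions by Rifford \cite{Rifford}.

These results suggest that the topology is finite at almost every time if $d\le3$ or if the data are smooth. Their proofs rely on semiconcavity or on a smooth geodesic flow. Interior sphere conditions give related regularity for some control systems \cite{CF}, but none of this is available for Lipschitz data or for box-shaped velocity sets as in the examples of \cite{Rieger}. Reachable sets of analytic systems need not be subanalytic \cite{LS}, which by itself says nothing about their topology at typical times. For the different question of the topology of small sub-Riemannian balls, see \cite{RiRo}.

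\medskip

We show that the answer is positive in the plane and negative in every higher dimension. Section 2 collects some preliminary facts. Section 3 treats the plane. If no value of $F$ is a singleton, then $\int_0^Tb(t)\,dt<\infty$ (Theorem \ref{lifetime}). If the values have interior points, then for almost every $t$ the set $\RR(t)$ is homeomorphic to a closed disc with $b(t)$ holes, and $b(t)$ can be read off from every sufficiently accurate Hausdorff approximation (Theorem \ref{count}). No smoothness or strict convexity is needed. The proof adapts the inequality of Fiala \cite{Fiala} and Hartman \cite{Hartman} for the length of geodesic circles. The new point is that, if length is weighted by the reciprocal of the perimeter of $F(t,x)$, such an inequality holds with only first derivatives of the data in the error term.

Section 4 constructs a $C^\infty$ vector field $f$ such that the reachable set of $x'\in f(t,x)+[-1,1]^3$, $x(0)=0$, has infinitely many holes at every time of an interval (Theorem \ref{smooth}). Thus three dimensions, smooth data and a single initial point together are not enough.

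Section 5 shows that algebraic data are not enough either. It gives an autonomous polynomial system $x'\in f(x)+G(x)[-1,1]^{19}$, with $G$ invertible along all solutions, for which $H_1(\RR(t))$ has uncountable rank at every time of an interval (Theorem \ref{polynomial}).

In both examples, infinitely many homology classes are created and destroyed between any two times of the interval. Filling an interval with critical values by means of digit expansions is an idea of Whitney \cite{Whitney}, also used in \cite{Kupka} and \cite{Ferry}. Here the digits are decisions made by the control, and the difficulty is to realize them with smooth or polynomial data while every coordinate is subject to perturbations.

\section{Notation and preliminary facts}

We write $B_r(A)$ for the closed Euclidean $r$-neighborhood of $A$ and $\dist_H$ for the Hausdorff distance. Homology is singular with integer coefficients.

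All solutions are assumed to remain in a fixed ball during the time interval $[0,T]$ under consideration. Composing $F$ with the projection onto the product of $[0,T]$ and a larger ball does not change them. We may therefore assume that $F$ is $L$-Lipschitz on $\R\times\R^d$ with values in $B_M(0)$. The sets $\RR(t)$ are compact and depend continuously on $t$. By Filippov's theorem, perturbing $F$ and $X_0$ by $\eta$ in the Hausdorff distance changes them by $O(\eta)$, see \cite{AC}.

The Steiner point $f_0(t,x)$ of $F(t,x)$ is a Lipschitz selection that lies in the relative interior of $F(t,x)$, see \cite{Schneider}. Its flow maps $\Psi_t$ from time $0$ to time $t\in[0,T]$ are uniformly bi-Lipschitz. The sets
\[\SSS(t):=\Psi_t^{-1}(\RR(t))\]
increase with $t$. They are path-connected, because every solution yields a path $s\mapsto\Psi_s^{-1}(x(s))$ that starts in $X_0$. For $s\le t$ and $x\in\SSS(s)$, let $\SSS(t;s,x)$ be the image under $\Psi_t^{-1}$ of the set reachable at time $t$ from the state $\Psi_s(x)$ at time $s$. These sets are connected for the same reason, and their union over $x\in\SSS(s)$ is $\SSS(t)$.

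\begin{lemma}\label{growth}
Assume that $F(t,x)$ has interior points for all $t\in[0,T]$ and $x\in\RR(t)$. Then there are $c,C>0$ such that
\[B_{c(t-s)}(x)\subset\SSS(t;s,x)\subset B_{C(t-s)}(x)\]
for $0\le s<t\le T$ and $x\in\SSS(s)$.
\end{lemma}
\begin{proof}
The second inclusion holds because two solutions separate at speed at most $2M$. By compactness, there is $r>0$ with $B_r(f_0(t,x))\subset F(t,x)$ whenever $x\in B_r(\RR(t))$. Let $L_0$ be a Lipschitz constant of $f_0$. If $|y|\le r/(1+T+L_0T)$, then $\tau\mapsto\Psi_\tau(x)+(\tau-s)y$ solves the inclusion on $[s,t]$. This gives the first inclusion.
\end{proof}

The next observation shows that an infinite topology cannot be stationary.

\begin{proposition}\label{turnover}
Under the assumption of Lemma \ref{growth}, let $s<t$ and let $H_n(\RR(s))$ and $H_n(\RR(t))$ have infinite rank. Then the kernel and the cokernel of the map $H_n(\SSS(s))\to H_n(\SSS(t))$ induced by inclusion have infinite rank.
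\end{proposition}
\begin{proof}
By Lemma \ref{growth}, a finite union of grid cubes lies between $\SSS(s)$ and $\SSS(t)$. Hence the image of the map is finitely generated.
\end{proof}

\section{Reachable sets in the plane}

Let $d=2$, $n(\phi):=(\cos\phi,\sin\phi)$ and $e(\phi):=n'(\phi)$. The support function and the perimeter of $F(t,x)$ are
\[H(t,x,\phi):=\max_{v\in F(t,x)}v\cdot n(\phi),\qquad \per F(t,x)=\int_0^{2\pi}H(t,x,\phi)\,d\phi.\]
We assume that no value of $F$ is a singleton. After the truncation of Section 2, we then have $\per F\ge p_0$ for some $p_0>0$, and we set $w:=1/\per F$.

\subsection{The boundary for analytic data}

In this subsection, $H$ and the support function $H^0$ of $X_0$ are real analytic, and
\begin{equation}\label{round}
H+H_{\phi\phi}\ge r_0,\qquad H^0+H^0_{\phi\phi}\ge r_0
\end{equation}
for some $r_0>0$. Thus every value of $F$ is the sum of a convex set and a disc of radius $r_0$. In particular,
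\begin{equation}\label{width}
H(t,x,\phi)+H(t,x,\phi+\pi)>0.
\end{equation}
For $\theta\in\R/2\pi\mathbb Z$, let $(x(t,\theta),\phi(t,\theta))$ solve
\begin{equation}\label{extremal}
x_t=Hn+H_\phi e,\qquad \phi_t=-D_xH\cdot e,
\end{equation}
where $\phi(0,\theta)=\theta$ and $x(0,\theta)$ is the point of $\partial X_0$ with outer normal $n(\theta)$. These are Hamilton's equations, written for the direction of the adjoint vector. The solution is analytic in $(t,\theta)$, and each $x(\cdot,\theta)$ solves \eqref{odi}. By the maximum principle for boundary trajectories \cite[Section 3.5]{Clarke}, every point of $\partial\RR(t)$ has the form $x(t,\theta)$.

Differentiating \eqref{extremal} gives $\partial_t(n\cdot x_\theta)=(D_xH\cdot n)(n\cdot x_\theta)$, so that $n\cdot x_\theta=0$ for all $t$. Hence
\begin{equation}\label{J}
x_\theta=Je,\qquad J_t=H\phi_\theta+\partial_\theta(H_\phi),
\end{equation}
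with an analytic function $J$. Here $\partial_\theta$ is the total derivative along the curve. We set
\[\Theta(t):=\{\theta: x(t,\theta)\in\partial\RR(t)\}.\]
The first part of the following lemma is a continuous-time form of the principle from \cite{Rieger} that boundary points come from boundary points.

\begin{lemma}\label{cone}
\begin{itemize}
\item[a)] The sets $\Theta(t)$ decrease with $t$.
\item[b)] Let $t>0$, and let $Y$ be a compact subset of $\{y: y\cdot n(\phi(t,\theta))<0\}$. Then $x(t,\theta)+\lambda Y\subset\RR(t)$ for all small $\lambda\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
a) For fixed $\theta$, the field $(t,x)\mapsto(Hn+H_\phi e)(t,x,\phi(t,\theta))$ is a smooth selection of $F$, and $x(\cdot,\theta)$ is one of its trajectories. Its flow maps interior points of $\RR(s)$ to interior points of $\RR(t)$ for $s<t$.

b) There is $c>0$ such that $y\cdot n(\phi(s,\theta))\le-2c$ for $y\in Y$ and $s\in[t-\delta,t]$ if $\delta$ is small. We also require $L\delta|y|<c$ on $Y$. The set $F(s,x(s,\theta))$ contains a disc of radius $r_0$ with outer normal $n(\phi(s,\theta))$ at $x_t(s,\theta)$. For small $\lambda$, it therefore contains the disc of radius $c\lambda$ about $x_t(s,\theta)+\lambda y$. The center of this disc belongs to every convex compact set within Hausdorff distance $c\lambda$ of $F(s,x(s,\theta))$. Hence $x(s,\theta)+\lambda(s-t+\delta)y$ solves the inclusion on $[t-\delta,t]$.
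\end{proof}

We use the following facts about globally subanalytic sets \cite{DM}. They are stable under first-order definitions, they have finitely many components, they admit subanalytic choice functions, and they can be decomposed into finitely many $C^1$ cells.

\begin{lemma}\label{structure}
After removing finitely many points from $[0,T]$, the following holds on each remaining interval.
\begin{itemize}
\item[a)] Up to finitely many points, $\Theta(t)$ is a union of finitely many disjoint open intervals on which $J\ne0$. Their endpoints are $C^1$ functions of $t$.
\item[b)] The images of their closures under $x(t,\cdot)$, oriented by $e$, fit together in a pattern independent of $t$ to $b(t)+1$ disjoint Jordan curves. These curves form $\partial\RR(t)$ and have $\RR(t)$ on their left.
\item[c)] Where one arc ends and the next begins, $\phi$ jumps by $-\alpha$ modulo $2\pi$, with $0\le\alpha<\pi$.
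\end{itemize}
\end{lemma}
\begin{proof}
\emph{Subanalyticity.} The set $\mathcal W$ of all points $(t,x(t,\theta))$ is compact, subanalytic and contained in the tube $\{(t,x): x\in\RR(t)\}$. Suppose that a point of the tube is a limit of points $(t_k,x_k)\in[0,T]\times\R^2$ outside the tube. The points of $\RR(t_k)$ nearest to $x_k$ lie in $\partial\RR(t_k)$ and have the same limit, so this limit lies in $\mathcal W$. Hence the tube is the union of $\mathcal W$ and some components of $([0,T]\times\R^2)\setminus\mathcal W$. It follows that the tube and $\{(t,\theta):\theta\in\Theta(t)\}$ are subanalytic.

\emph{Decomposition into arcs.} For each $t$, the analytic function $J(t,\cdot)$ has finitely many zeros, since $\partial\RR(t)$ is not a point. Call $\theta$ double at time $t$ if $x(t,\theta)=x(t,\tilde\theta)$ for some $\tilde\theta\ne\theta$. Suppose that there are infinitely many double parameters at infinitely many times. Then this identity holds with a $C^1$ function $\tilde\theta(t,\theta)$ on an open set where $J\ne0$. Differentiation in $\theta$ shows that the two normals are equal or opposite. Equal normals contradict uniqueness for \eqref{extremal}. For opposite normals, the normal component of the $t$-derivative of the identity contradicts \eqref{width}.

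We can thus cut $\Theta(t)$ at the zeros of $J$, at the double parameters and at $\theta=0$, and cell decomposition gives a). The images of the open intervals are disjoint embedded arcs. The images of the remaining finitely many parameters, called vertices, do not lie on these arcs. After removing finitely many further times, the coincidences among vertices do not depend on $t$.

By Lemma \ref{cone}b), the left side of each arc lies in $\RR(t)$. Since the arc belongs to the boundary, its right side lies in the complement. The same lemma shows that $\partial\RR(t)$ has no isolated points.

\emph{Vertices.} A vertex $x(t,\theta(t))$ moves with velocity
\begin{equation}\label{vertex}
v=Hn+(H_\phi+J\theta')e.
\end{equation}
Thus $v\cdot n=H$ for the normal of every arc that ends or begins there, and by \eqref{width} no two of these normals are opposite. The arcs cut a small disc about the vertex into sectors, which lie alternately in $\RR(t)$ and in its complement. Each sector is bounded by an incoming and an outgoing arc. Its angle is neither $0$ nor $2\pi$, because the two normals would then be opposite. Lemma \ref{cone}b), applied to the outgoing arc, now shows that every sector in $\RR(t)$ has angle at least $\pi$. So there is exactly one such sector, and its angle is $\pi+\alpha$ with $0\le\alpha<\pi$. This proves c), and b) follows because $\RR(t)$ is connected.
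\end{proof}

\subsection{The total lifetime of the holes}

It is essential that the constant in the next proposition depends neither on $r_0$ nor on higher derivatives of $H$.

\begin{proposition}\label{analytic}
For analytic data satisfying \eqref{round},
\begin{equation}\label{main}
\int_0^Te^{-C_0t}\,(b(t)-1)\,dt\le\frac{\per X_0}{p_0},
\end{equation}
where $C_0$ depends only on $L$, $M$ and $p_0$.
\end{proposition}
\begin{proof}
Let $P(t):=\int_{\Theta(t)}w|J|\,d\theta$, which is the weighted length of $\partial\RR(t)$ at the times described in Lemma \ref{structure}. The integrand is Lipschitz in $t$ and $\Theta(t)$ decreases. Hence $P$ is the sum of a Lipschitz and a nonincreasing function, and it suffices to show that
\begin{equation}\label{Pprime}
P'(t)\le C_0P(t)+1-b(t)
\end{equation}
at those times. Indeed, \eqref{main} then follows from $P(T)\ge0$ and $P(0)\le\per X_0/p_0$.

By \eqref{extremal} and \eqref{J},
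\[\partial_t(wJ)=(w_t+H\,D_xw\cdot n)J+wH\phi_\theta+\partial_\theta(wH_\phi).\]
In view of \eqref{vertex}, the weighted length of one oriented arc has the derivative
\[\int(w_t+H\,D_xw\cdot n)\,ds+\int wH\,d\phi+\big[w\,v\cdot e\big]_{\rm start}^{\rm end}.\]
Consider a vertex with incoming angle $\phi_-$ and outgoing angle $\phi_+=\phi_--\alpha$. For $\phi\in[\phi_+,\phi_-]$, the vector $n(\phi)$ is a nonnegative combination of $n(\phi_-)$ and $n(\phi_+)$. Support functions are sublinear and $v\cdot n(\phi_\pm)=H(\phi_\pm)$, so that $H(\phi)\le v\cdot n(\phi)$. The contribution of the vertex is therefore
\[w\,v\cdot(e(\phi_-)-e(\phi_+))=-w\int_{\phi_+}^{\phi_-}v\cdot n\,d\phi\le\int_{\phi_-}^{\phi_+}wH\,d\phi.\]
Close up the arcs in $(x,\phi)$-space by letting $\phi$ run from $\phi_-$ to $\phi_+$ at each vertex, and write $\oint$ for the integral over the resulting closed curves. We obtain
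\begin{equation}\label{closed}
P'(t)\le\oint(w_t+H\,D_xw\cdot n)\,ds+\oint wH\,d\phi.
\end{equation}
By the choice of $w$, the function
\[A(t,x,\phi):=\int_0^\phi\Big(w(t,x)H(t,x,\psi)-\frac1{2\pi}\Big)d\psi\]
is $2\pi$-periodic in $\phi$. Hence $\oint dA=0$, and
\[\oint wH\,d\phi=\frac1{2\pi}\oint d\phi-\oint D_xA\cdot dx=1-b(t)-\oint D_xA\cdot dx\]
by the theorem of turning tangents. The quantities $w_t$, $HD_xw$ and $D_xA$ are bounded in terms of $L$, $M$ and $p_0$, and $w\ge1/(2\pi M)$. This proves \eqref{Pprime}.
\end{proof}

We now drop the additional assumptions.

\begin{theorem}\label{lifetime}
Let $F$ be $L$-Lipschitz on $\R\times\R^2$ with convex compact values in $B_M(0)$ of perimeter at least $p_0>0$, and let $X_0$ be convex and compact. Then
\[\int_0^Tb(t)\,dt\le e^{CT}\Big(T+\frac{\per X_0}{p_0}\Big),\]
where $C$ depends only on $L$, $M$ and $p_0$. In particular, $\RR(t)$ has finitely many holes for almost every $t$.
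\end{theorem}
\begin{proof}
Convolve $H$ in $(t,x,\phi)$ with a Gaussian of width $\eta$ and add $C_1\eta$, where the constant $C_1>0$ is so large that the result is at least $H$. Treat $H^0$ in the same way. Averages of support functions of rotated sets are support functions. We thus obtain analytic data $F_\eta\supset F$ and $X_{0,\eta}\supset X_0$ that satisfy \eqref{round} and differ from the original data by $O(\eta)$. For small $\eta$, they satisfy the assumptions with the constants $L$, $M+1$ and $p_0$. Their reachable sets obey $\RR(t)\subset\RR_\eta(t)\subset B_{O(\eta)}(\RR(t))$.

Choose points in finitely many distinct holes of $\RR(t)$. For small $\eta$, they lie in distinct holes of $\RR_\eta(t)$. Hence $b(t)\le\liminf_{\eta\to0}b_\eta(t)$. The function $b$ is Borel, since the times at which two given points lie in one component of $\R^2\setminus\RR(t)$ form an open set. The claim follows from Proposition \ref{analytic} and Fatou's lemma.
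\end{proof}

\begin{remark}
For $F(t,x)=f(t,x)+K$, the weight is constant and $\oint f\cdot n\,d\phi=\oint e\cdot(D_xf)e\,ds$. The regularization preserves this form of $F$, so \eqref{closed} yields \eqref{main} with $C_0=L$ and $p_0=\per K$. If $X_0$ is a point, the mean number of holes with respect to the weight $e^{-Lt}$ is therefore at most one.
\end{remark}

\subsection{Computing the topology}

An approximation of $\RR(t)$ may have spurious holes, which must be discarded. We use a filter of the kind familiar from persistent homology \cite{CL,CEH}. The usual guarantees for such filters require a positive feature size of the unknown set. Theorem \ref{lifetime} will replace this assumption.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
Let a compact set $E$ and a bound $\epsilon\ge\dist_H(E,\RR(t))$ be given.
\begin{itemize}
\item[1.] Determine the holes of $B_\epsilon(E)$.
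\item[2.] Return the number $\beta_\epsilon(E)$ of those holes that contain a point at distance more than $\sqrt\epsilon$ from $E$.
\end{itemize}
\end{minipage}}
\bigskip

For the fully discrete Euler scheme with step size $h=t/N$ and mesh size $h^2$, the error is $O(h)$, see \cite{BR}. The boundary Euler scheme describes the same discrete sets \cite{Rieger}. The following theorem thus applies to both schemes, with $\epsilon$ a constant multiple of $h$.

\begin{theorem}\label{count}
In addition to the assumptions of Theorem \ref{lifetime}, let all values of $F$ have interior points. Then the following holds for almost every $t\in(0,T)$.
\begin{itemize}
\item[a)] The set $\RR(t)$ is a compact surface bounded by $b(t)+1<\infty$ disjoint Jordan curves.
\item[b)] There is $\epsilon_0(t)>0$ such that $\beta_\epsilon(E)=b(t)$ whenever $0<\epsilon\le\epsilon_0(t)$ and $\dist_H(E,\RR(t))\le\epsilon$.
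\end{itemize}
\end{theorem}
\begin{proof}
a) Let $c,C$ be as in Lemma \ref{growth}. Cover $\SSS(t-\delta)$ by finitely many compact subsets of diameter at most $c\delta$. The union of the sets $\SSS(t;t-\delta,x)$ over one such subset is compact and connected, and its diameter is at most $(2C+c)\delta$. So $\SSS(t)$ is a finite union of arbitrarily small continua, and hence locally connected \cite[\S50]{Kur}. The set $U:=\bigcup_{s<t}\SSS(s)$ is open, connected and dense in $\SSS(t)$, so $\SSS(t)$ has no cut point. Every complementary component of a locally connected plane continuum without cut points is bounded by a Jordan curve \cite[\S61]{Kur}.

Suppose that the closures of two such components meet. A common point does not belong to $U$, so both components lie in one component of $\R^2\setminus\SSS(s)$ for every $s<t$. Thus $t$ is the first time at which a certain pair of rational points is separated. This happens for only countably many $t$. Together with Theorem \ref{lifetime} and the Schoenflies theorem, this proves a).

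\medskip

b) We have $\RR(t)\subset B_\epsilon(E)\subset B_{2\epsilon}(\RR(t))$. Choosing a point in each hole shows that $\beta_\epsilon(E)\ge b(t)$ for small $\epsilon$ if $b(t)<\infty$.

For $s<s'$, let $b(s,s')$ be the number of holes of $\SSS(s)$ that are not contained in $\SSS(s')$. It is finite by Lemma \ref{growth}, nondecreasing in $s$, nonincreasing in $s'$, and at most $b(s)$. Let $4^{-k-1}<\epsilon\le4^{-k}$, and set $\delta:=C_24^{-k}$ and $\sigma:=2^{-k}/C_2$. If the constant $C_2$ is large enough, Lemma \ref{growth} implies the following for all large $k$. The map $\Psi_t^{-1}$ sends $B_\epsilon(E)$ into $\SSS(t+\delta)$, and it sends all points at distance more than $\sqrt\epsilon$ from $E$ into the complement of $\SSS(t+3\sigma)$. Consequently,
\[\beta_\epsilon(E)\le b(t+\delta,i\sigma)\quad\text{for }t\in I_i:=[(i-3)\sigma,(i-2)\sigma),\]
where $i\ge3$ and $i\sigma\le T$.

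Call $t\in I_i$ bad for $k$ if $b(t+\delta,i\sigma)>b(t,i\sigma)$. If $t$ is not bad, then $\beta_\epsilon(E)\le b(t)$. Since $\delta\le\sigma$ for large $k$, the bad times in $I_i$ have measure at most
\[\int_{I_i}\big(b(t+\delta,i\sigma)-b(t,i\sigma)\big)dt\le\delta\,b((i-1)\sigma,i\sigma)\le\frac\delta\sigma\int_{(i-1)\sigma}^{i\sigma}b(s)\,ds.\]
By Theorem \ref{lifetime}, the set of all times that are bad for $k$ has measure $O(2^{-k})$. The Borel--Cantelli lemma shows that almost every $t$ is bad for only finitely many $k$.
\end{proof}

The theorem gives no a priori bound for $\epsilon_0(t)$, and it does not assert that the topology is constant near $t$.

\section{A smooth example in three dimensions}

From now on, $T$ is the variable time at which the reachable set is examined. Let $\one:=(1,1)$, and consider
\begin{equation}\label{three}
x'\in[-1,1],\qquad y'\in g(t,x)+[-1,1]^2,\qquad (x,y)(0)=0\in\R\times\R^2.
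\end{equation}
The field $g$ will first produce a staircase with notches of all scales in the $y$-plane, and a straight wall facing it. When the two collide, the notches become triangular holes. Their total lifetime is finite. Small ripples in the $x$-direction then allow each notch to be used many times, and this makes the number of holes infinite at every time of an interval.

\subsection{A staircase}

For $k\ge0$, let $\bar\beta_k:=2^{-k}/(k+1)$ and $\bar\alpha_k:=\bar\beta_k+2^{-k}$. For $k\ge1$, let $\alpha_k:=\bar\alpha_{k-1}-\bar\alpha_k$ and $\beta_k:=\bar\beta_{k-1}-\bar\beta_k$. Then
\[\alpha_k-\beta_k=2^{-k},\qquad \alpha_k-\bar\alpha_k=\beta_k-\bar\beta_k=\frac{2^{1-k}}{k(k+1)}=:\delta_k.\]
Define
\[\Gamma_k:=([0,\alpha_k]\times\{0\})\cup(\{0\}\times[0,\beta_k]),\qquad \Gamma:=\sum_{k\ge1}\Gamma_k\subset[0,2]\times[0,1].\]

\begin{lemma}\label{notch}
For $k\ge1$ and odd $i\in(0,2^k)$, there is $q\in(0,2]\times(0,1]$ with $q_1+q_2=1+i2^{-k}-\delta_k$ such that $\Gamma$ contains $q+(\delta_k,0)$ and $q+(0,\delta_k)$, but no point $y$ with $y_1>q_1$ and $y_2>q_2$.
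\end{lemma}
\begin{proof}
Write $i2^{-k}=2^{-k}+\sum_{j\in N}2^{-j}$ with $N\subset\{1,\ldots,k-1\}$, and set
\[q:=\Big(\bar\alpha_k+\sum_{j\in N}\alpha_j,\ \bar\beta_k+\sum_{j<k,\,j\notin N}\beta_j\Big).\]
The formula for $q_1+q_2$ follows from $\sum_{j<k}\beta_j=1-\bar\beta_{k-1}$. For $N'\subset\{1,2,\ldots\}$, the point $y(N'):=(\sum_{j\in N'}\alpha_j,\sum_{j\notin N'}\beta_j)$ lies in $\Gamma$. The choices $N'=N\cup\{k\}$ and $N'=N\cup\{j: j>k\}$ give the two required points.

Every point of $\Gamma$ lies componentwise below some $y(N')$. Suppose that $N'$ and $N$ first differ at an index $l<k$. If $l\in N$, then $\bar\alpha_l<\alpha_l$ gives $y_1(N')<q_1$. If $l\in N'$, then $\bar\beta_l<\beta_l$ gives $y_2(N')<q_2$. If they do not differ below $k$, then $y_2(N')\le q_2$ for $k\in N'$ and $y_1(N')\le q_1$ for $k\notin N'$.
\end{proof}

Let $\Gamma_0$ be the polygonal path with the vertices $(0,0)$, $(0,-1)$, $(37,-1)$ and $(0,36)$. Its last edge will be the wall.

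\begin{lemma}\label{sum}
There is $g_1\in C^\infty(\R^2,\R^2)$ with bounded derivatives that vanishes for $t\notin[0,1]$ and has the following property. For every $1$-Lipschitz path, $\int_0^1g_1(t,x(t))\,dt\in\Gamma_0+\Gamma$, and every point of $\Gamma_0+\Gamma$ is obtained from such a path with $x(0)=x(1)=0$.
\end{lemma}
\begin{proof}
For $k\ge0$, let $\gamma_k$ be a smooth $1$-periodic map that runs back and forth through $\Gamma_k$ and rests at the vertices. We take $\gamma_k=\mathrm{diag}(\alpha_k,\beta_k)\gamma_*$ for $k\ge1$, with a fixed map $\gamma_*$. There is then $\kappa\in(0,1)$ such that each $\gamma_k$ maps every interval of length $\kappa$ into a single edge.

Divide $[0,1)$ into consecutive intervals of lengths $\tau_k=1/((k+1)(k+2))$. Let $\vartheta_k\ge0$ be a rescaled copy of a fixed bump function, with integral one and supported in the interval of length $\kappa\tau_k/4$ about the midpoint of the $k$-th interval. Set
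\[g_1(t,x):=\sum_{k\ge0}\vartheta_k(t)\gamma_k(4x/\tau_k).\]
Each derivative of the $k$-th term is bounded by $2^{-k}$ times a polynomial in $k$, so $g_1$ is smooth with bounded derivatives.

On the support of $\vartheta_k$, the argument $4x(t)/\tau_k$ varies by at most $\kappa$. The $k$-th term of the integral is thus an average over one edge and lies in $\Gamma_k$. Conversely, within the $k$-th interval a path can move from $0$ to any point of $[0,\tau_k/4]$, wait there on the support of $\vartheta_k$, and return to $0$.
\end{proof}

\subsection{Infinitely many holes at every time}

For each $k\ge k_0$ and $1\le j\le k(k+1)+1$, take a rescaled copy of a fixed nonnegative unimodal bump function with height $j\delta_k$ and support of length $k^{-4}$. If $k_0$ is large, these supports can be placed disjointly in $[-7.5,-7]$. Let $\varrho$ be the sum of the bumps. As $j\delta_k\le2^{2-k}$, the function $\varrho$ is smooth, and $|\varrho|,|\varrho'|\le1$ for large $k_0$. In particular, $\psi(\xi):=\xi+\varrho(\xi)/2$ is increasing.

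Let $\vartheta\ge0$ be smooth, supported in $[5,6]$ and symmetric about $11/2$, with integral one. Define
\[g(t,x):=g_1(t,x)-\vartheta(t)\psi(x-t)\one\]
for $|x|\le8$, and cut it off smoothly for larger $|x|$.

\begin{theorem}\label{smooth}
The field $g$ is $C^\infty$, and it is bounded together with all its derivatives. For every $T\in(7,57/8)$, the reachable set $\RR(T)$ of \eqref{three} has infinitely many holes, and $H_2(\RR(T))$ has infinite rank.
\end{theorem}
\begin{proof}
\emph{The sections of $\RR(T)$.} Fix $|x|\le1$. A $1$-Lipschitz path with $x(T)=x$ satisfies $x-T\le x(t)-t\le x+T-2t$. For $t\in[5,6]$, the upper bound is at least $-6$ and lies outside the support of $\varrho$. Hence $\int\vartheta(t)\psi(x(t)-t)\,dt$ lies between
\[m_-:=\psi(x-T)\quad\text{and}\quad m_+:=x+T-11.\]
Both bounds are attained by paths with $x(1)=0$, because $|x\pm(T-5)|\le4$. Convex combinations of these paths give all intermediate values.

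Apply the homeomorphism $(x,y)\mapsto(x,y+(\psi(x-T)-T)\one)$ of $\R^3$. By Lemma \ref{sum}, the section of the transformed reachable set at $x$ is exactly
\[\Sigma(x)=\Gamma_0+\Gamma+Z,\qquad Z:=[-2T,0]^2-[0,m_+-m_-]\one.\]
The set $Z$ contains $[-1,0]^2$ and lies in the negative quadrant. The sum of the coordinates on $Z$ is smallest at a multiple $z_0$ of $\one$, where it equals $22-8T+\varrho(x-T)$. The last edge of $\Gamma_0$, translated by $z_0$, therefore lies on the line
\[y_1+y_2=\ell(x):=1+\lambda+\varrho(x-T),\qquad\lambda:=57-8T\in(0,1).\]

\emph{Triangles.} Let $q$ be as in Lemma \ref{notch}, and assume that
\begin{equation}\label{window}
0<\ell(x)-q_1-q_2\le\delta_k.
\end{equation}
The triangle $\Delta(x):=\{y: y_1>q_1,\ y_2>q_2,\ y_1+y_2<\ell(x)\}$ is disjoint from $\Sigma(x)$. For the contribution of the first edge of $\Gamma_0$, this follows from Lemma \ref{notch}. The second edge contributes only points with $y_2\le0$, and the third only points with $y_1+y_2\ge\ell(x)$.

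On the other hand, $\partial\Delta(x)\subset\Sigma(x)$. The two legs lie in $q+(\delta_k,0)+Z$ and $q+(0,\delta_k)+Z$. The hypotenuse lies in the last edge translated by $z_0$, on which $y_1-y_2$ runs through $[-36,38]$.

\emph{Holes.} For every large $k$, there is an odd $i\in(0,2^k)$ such that
\[D:=i2^{-k}-\delta_k-\lambda\in(0,2^{1-k}].\]
For the corresponding point $q$, the middle term of \eqref{window} is $\varrho(x-T)-D$. The integer $j:=\lfloor D/\delta_k\rfloor+1$ is at most $k(k+1)+1$, and $D<j\delta_k\le D+\delta_k$. Let $I\subset(-1,1)$ be the open interval of all $x$ for which the bump with indices $(k,j)$ exceeds $D$ at $x-T$. Then \eqref{window} holds on $I$, and $\Delta(x)$ shrinks to a point at both ends of $I$.

Thus $\{(x,y): x\in I,\ y\in\Delta(x)\}$ is a bounded domain in the complement, and its boundary is a $2$-sphere in the transformed reachable set. Different $k$ use different bumps and give different holes. The winding numbers about points of these holes show that the spheres are independent in $H_2$.
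\end{proof}

\begin{remark}
By Proposition \ref{turnover}, infinitely many classes in $H_2$ appear and disappear between any two times in $(7,57/8)$. For every such $T$, the number $\beta_\epsilon(E)$ tends to infinity as $\epsilon\to0$, whichever method is used to compute $E$. Adding coordinates with $x_i'\in[-1,1]$ and $x_i(0)=0$ does not change the homology, so $H_2$ can have infinite rank throughout an interval in every dimension $d\ge3$.
\end{remark}

\section{A polynomial example}

The field of Section 4 has infinitely many time scales built into it. With polynomial data, the trajectories must produce these scales themselves, as they do in Fuller's chattering example \cite{Fuller}. We enforce an oscillation in logarithmic time by a quadratic penalty, and we let the control choose signs at every half period. These signs are the digits of a reward.

A quadratic penalty is too weak to hold a trajectory in place if the reward has a nonzero first variation. We therefore carry the Lagrange multiplier of the oscillation as a further state and use it to cancel this variation.

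\subsection{A reward with an interval of critical values}

Let $T\in[1/2,2]$. Consider complex functions $Z,W$ and real functions $V_0,\ldots,V_3$ on $[0,T]$ such that $Z,Z',W,W',V_j$ vanish at $0$. The eight real controls are the real and imaginary parts of $Z''$ and $W''$ and the derivatives $V_j'$. They take values in $[-\kappa,\kappa]$, where $\kappa$ is fixed below. Put $t=Te^{-\sigma}$ for $\sigma\ge0$, and define
\[z(\sigma):=Z/t^2,\quad w(\sigma):=W/t^2,\quad v_j(\sigma):=V_j/t,\quad y:=\Ima z.\]
A dot denotes the derivative in $\sigma$, so that $\dot z=2Z/t^2-Z'/t$. The functions $z,w,v_j$ and their first derivatives are bounded by a multiple of $\kappa$.

Let $\lambda:=8^{-1/2}$, define $\omega$ by $e^{-20\pi/\omega}=\lambda$, and let $(c_0,c_1,c_2,c_3):=(0,1,2,4)$. With
\begin{gather*}
r_1:=\dot z-i\omega z,\qquad r_2:=\dot w-(40-i\omega)w-5y^3\sum_jc_jv_j,\\
\psi(v,y):=\tfrac12y^2v(3y^2-v^2),
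\end{gather*}
we define a penalty, a reward and a vector $s\in\R^4$ by
\begin{align*}
P&:=|z(0)-1|^2+\int_0^\infty e^{-20\sigma}\Big(|r_1|^2+|r_2|^2+\sum_j(v_j^2-y^2)^2\Big)d\sigma,\\
Q&:=\Ima\big(w(0)(z(0)-1)\big)+\int_0^\infty e^{-40\sigma}\Big(\sum_jc_j\psi(v_j,y)+\Ima(wr_1)\Big)d\sigma,\\
s_j&:=\int_0^\infty e^{-20\sigma}v_jy^3\,d\sigma.
\end{align*}
With the convention $\sgn0=1$, we have
\begin{equation}\label{flat}
\big|\psi(v,y)-\sgn(v)|y|^5\big|=\tfrac12y^2(|v|-|y|)^2(|v|+2|y|)\le|y|(v^2-y^2)^2.
\end{equation}

Let $I_k:=[k\pi/\omega,(k+1)\pi/\omega)$ for $k\ge0$. Each array $\nu=(\nu_{jk})$ of signs, with $0\le j\le3$ and $k\ge0$, defines an \emph{ideal trajectory} by
\[z_*:=e^{i\omega\sigma},\qquad y_*:=\sin\omega\sigma,\qquad v_j^\nu:=\nu_{jk}|y_*|\ \text{ on }I_k,\]
with $w^\nu$ the unique bounded solution of $r_2=0$. The functions $v_j^\nu$, $w^\nu$ and $\dot w^\nu$ are bounded and Lipschitz, uniformly in $\nu$. Since $Z''=2z-3\dot z+\ddot z$, $W''=2w-3\dot w+\ddot w$ and $V_j'=v_j-\dot v_j$, we can fix $\kappa$ so that all ideal trajectories are admissible for all $T$. They have $P=0$ and
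\[Q^\nu=\gamma_1\sum_{k\ge0}8^{-k}\sum_jc_j\nu_{jk},\qquad s_j^\nu=\gamma_2\sum_{k\ge0}(-\lambda)^k\nu_{jk},\]
with constants $\gamma_1,\gamma_2>0$.

The inner sum in $Q^\nu$ takes all odd values between $-7$ and $7$, and it does not depend on $\nu_{0k}$. Hence every number in $[-8\gamma_1,8\gamma_1]$ equals $Q^\nu$ for uncountably many $\nu$. Since $\lambda<1/2$ and $\lambda^2=1/8$, there are $\gamma,N>0$ such that
\begin{equation}\label{separation}
|s^\nu-s^{\tilde\nu}|\ge4\gamma\lambda^l,\qquad|Q^\nu-Q^{\tilde\nu}|\le N(\gamma\lambda^l)^2
\end{equation}
whenever $l$ is the first index $k$ at which $\nu$ and $\tilde\nu$ differ.

The next estimate says that the error in the reward is of the order $P$, rather than $\sqrt P$.

\begin{proposition}\label{rounding}
There is $C>0$ such that, for every $T\in[1/2,2]$ and every admissible control, some array $\nu$ satisfies
\[|s-s^\nu|^2\le CP,\qquad|Q-Q^\nu|\le CP.\]
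\end{proposition}
\begin{proof}
We write $\lesssim$ for inequalities up to constants independent of $T$, $k$ and the control. Let $\nu_{jk}$ be the sign of $v_j$ at the midpoint of $I_k$, and set $\delta:=z-z_*$ and $E_k:=\lambda^{-k}P$. From $\dot\delta-i\omega\delta=r_1$ we get $|\delta(\sigma)|\le|\delta(0)|+\int_0^\sigma|r_1|$. The Cauchy--Schwarz inequality and the definition of $P$ give
\begin{equation}\label{local}
\sup_{I_k}|\delta|^2+\int_{I_k}\Big(|r_1|^2+|r_2|^2+(v_j^2-y^2)^2+(v_j^2-y_*^2)^2\Big)d\sigma\lesssim E_k.
\end{equation}

\emph{Wrong signs.} Suppose that $\sigma\in I_k$ and $\sgn v_j(\sigma)\ne\nu_{jk}$, and let $\eta:=|y_*(\sigma)|$. Then $v_j$ has a zero between $\sigma$ and the midpoint, and $|y_*|\ge\eta$ at this zero. On a subinterval of $I_k$ of length comparable to $\eta$, we have $|v_j|\le\eta/4$ and $|y_*|\ge\eta/2$. Now \eqref{local} implies
\begin{equation}\label{wrong}
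|y_*(\sigma)|^5\lesssim E_k.
\end{equation}
At all other points of $I_k$, we have $|y_*||v_j-v_j^\nu|\le|v_j^2-y_*^2|$. Since $|v_jy^3-v_j^\nu y_*^3|\lesssim|\delta|+|y_*|^3|v_j-v_j^\nu|$, both cases together yield
\begin{equation}\label{source}
\int_{I_k}|v_jy^3-v_j^\nu y_*^3|^2\,d\sigma\lesssim E_k.
\end{equation}
Therefore $|s-s^\nu|\lesssim\sum_k\lambda^k\sqrt{E_k}\lesssim\sqrt P$.

\emph{The multiplier.} As $w-w^\nu$ is bounded,
\[(w-w^\nu)(\sigma)=-\int_\sigma^\infty e^{-(40-i\omega)(\tau-\sigma)}\Big(r_2+5\sum_jc_j(v_jy^3-v_j^\nu y_*^3)\Big)d\tau.\]
By \eqref{local} and \eqref{source},
\begin{equation}\label{multiplier}
\sup_{I_k}|w-w^\nu|\lesssim\sum_{l\ge k}\lambda^{2(l-k)}\sqrt{E_l}\lesssim\sqrt{E_k}.
\end{equation}

\emph{The reward.} Integration by parts and the equation for $w^\nu$ give
\[w^\nu(0)\delta(0)+\int_0^\infty e^{-40\sigma}w^\nu r_1\,d\sigma=-5\int_0^\infty e^{-40\sigma}\,\delta\,y_*^3\sum_jc_jv_j^\nu\,d\sigma.\]
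Consequently,
\[Q-Q^\nu=\Ima\big((w-w^\nu)(0)\delta(0)\big)+\int_0^\infty e^{-40\sigma}\Big(\sum_jc_jD_j+\Ima\big((w-w^\nu)r_1\big)\Big)d\sigma,\]
where $D_j:=\psi(v_j,y)-\nu_{jk}\big(|y_*|^5+5|y_*|y_*^3\Ima\delta\big)$ on $I_k$.

Where $\sgn v_j=\nu_{jk}$, inequality \eqref{flat} and Taylor's formula for $|y|^5$ show that $|D_j|\lesssim(v_j^2-y^2)^2+|\delta|^2$. Elsewhere there is an additional term of size $|y_*|^5+y_*^4|\delta|\lesssim|y_*|^5+|\delta|^2$, which is controlled by \eqref{local} and \eqref{wrong}. Hence $\int_{I_k}|D_j|\lesssim E_k$. With \eqref{local} and \eqref{multiplier}, we conclude that $|Q-Q^\nu|\lesssim P+\sum_k\lambda^{2k}E_k\lesssim P$.
\end{proof}

\subsection{The fully actuated system}

Collect the states in
\[\xi=(t,Z,W,S_0,\ldots,S_3,\varrho;\ Z',W',V_0,\ldots,V_3)\in\R^{10}\times\R^8,\qquad\xi(0)=0,\]
where $S_j'=t^{12}V_j(\Ima Z)^3$ and $\varrho'=0$. Then $S(T)=T^{20}s$. The first ten states satisfy polynomial equations $\xi_i'=p_i(\xi)$, and the derivatives of the last eight are the controls. We call this the \emph{exact system}.

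The quantities $T^{20}P$ and $T^{40}Q$ are integrals over $[0,T]$ of polynomials in $\xi$ that do not depend on $T$ or $\varrho$. To see this, note that $T^ae^{-a\sigma}d\sigma$ becomes $t^{a-1}dt$, and that each of $z,\dot z,w,\dot w,v_j$ is a polynomial in $\xi$ divided by $t^2$. The integrands of $P$ and $Q$ have degree at most eight in these variables. The two boundary terms are the values at $t=T$ of $t^{16}|Z-t^2|^2$ and $t^{36}\Ima(W(Z-t^2))$, which vanish at $t=0$ and have derivatives polynomial in $\xi$.

We can therefore write $T^{40}Q-\Lambda T^{20}P=\int_0^Tr(\xi)\,dt$ with a polynomial $r$. By Proposition \ref{rounding}, we can fix $\Lambda$ so large that every exact trajectory and every $T\in[1/2,2]$ satisfy
\begin{equation}\label{reward}
\int_0^Tr(\xi)\,dt\le T^{40}\big(Q^\nu-2N|s-s^\nu|^2\big)
\end{equation}
for some $\nu$. For an ideal trajectory, the integral equals $T^{40}Q^\nu$.

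We now add controls in the missing directions and an angle that accumulates the reward. For $(u_0,\ldots,u_{18})\in[-1,1]^{19}$, let $\bar u:=(u_0+\cdots+u_{10})/11$, and consider
\begin{equation}\label{full}
\begin{aligned}
\xi_i'&=p_i(\xi)+u_i-\bar u,&&1\le i\le10,\\
\xi_i'&=\kappa u_i,&&11\le i\le18,\\
\theta'&=\bar u\,(1+\epsilon r(\xi)),
\end{aligned}
\end{equation}
with zero initial values. The equations for $\xi$ are triangular, so $\xi$ stays in a fixed compact set during $[0,2]$. For a final state of \eqref{full}, we continue to write $s:=T^{-20}S$.

\begin{lemma}\label{angle}
If $\epsilon>0$ is small enough, then $1+\epsilon r\ge1/2$ along all solutions of \eqref{full} on $[0,2]$, and for each solution and each $T\in[1/2,2]$ there is an array $\nu$ with
\[|\theta(T)|\le T+\epsilon T^{40}\big(Q^\nu-N|s-s^\nu|^2\big).\]
\end{lemma}
\begin{proof}
Let $D:=\int_0^T(1-|\bar u|)\,dt\le2$, and let $\xi^0$ be the exact trajectory with the same controls $u_{11},\ldots,u_{18}$. If $\bar u\ge0$, then $0\le1-u_i\le11(1-\bar u)$ for $i\le10$, and the case $\bar u<0$ is symmetric. Hence $|u_i-\bar u|\le10(1-|\bar u|)$, and Gronwall's lemma gives $\sup|\xi-\xi^0|\le CD$. Here and below, $C$ does not depend on $\epsilon$. It follows that
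\[|\theta(T)|\le\int_0^T|\bar u|(1+\epsilon r(\xi))\,dt\le T-D+\epsilon\int_0^Tr(\xi^0)\,dt+C\epsilon D.\]
Apply \eqref{reward} to $\xi^0$, whose vector $s^0$ satisfies $|s-s^\nu|^2\le2|s^0-s^\nu|^2+CD$. For small $\epsilon$, the term $-D$ absorbs all errors.
\end{proof}

Fix such an $\epsilon$. Finally, replace the two states $\varrho$ and $\theta$ by the complex state $\zeta:=\exp(\varrho+i\pi\theta)$. It satisfies
\[\zeta'=\big(u_{10}-\bar u+i\pi\bar u(1+\epsilon r)\big)\zeta,\qquad\zeta(0)=1.\]
No right-hand side depends on $\varrho$ or $\theta$, so we obtain an inclusion
\begin{equation}\label{poly}
x'\in f(x)+G(x)[-1,1]^{19},\quad x(0)=x_0,
\end{equation}
in $\R^{19}$ with polynomial $f$ and $G$.

\begin{theorem}\label{polynomial}
During $[0,2]$, the solutions of \eqref{poly} stay in a compact set on which $\det G\ne0$. For every $T$ in an open interval about $1$, the group $H_1(\RR(T))$ has uncountable rank.
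\end{theorem}
\begin{proof}
The linear map $(u_0,\ldots,u_{10})\mapsto(u_1-\bar u,\ldots,u_{10}-\bar u,\bar u)$ is invertible. Along the solutions, $1+\epsilon r\ge1/2$ and $|\zeta|$ is bounded away from zero. This proves the first statement.

For $T$ near $1$, we have $|1-T|\le8\gamma_1\epsilon T^{40}$, so that the set
\[\mathcal N:=\{\nu: T+\epsilon T^{40}Q^\nu=1\}\]
is uncountable. Let $\nu\in\mathcal N$. Follow the corresponding ideal trajectory with $u_0=\cdots=u_{10}=a$, where $a\in[-1,1]$ is constant. The final value of $\xi$ does not depend on $a$, and $\theta(T)=a$. Thus $\RR(T)$ contains a loop $C_\nu$ on which $s=s^\nu$ and $\zeta$ runs once around the unit circle. We show that these loops are independent.

Fix $\nu\in\mathcal N$ and $k\ge0$. Let $K$ be the set of all $s^{\tilde\nu}$ such that $\tilde\nu$ agrees with $\nu$ at all indices less than $k$. Consider a point of $\RR(T)$ at which $\zeta$ is real and negative. It is reached with $|\theta(T)|\ge1$, so Lemma \ref{angle} provides an array $\tilde\nu$ with
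\[N|s-s^{\tilde\nu}|^2\le Q^{\tilde\nu}-Q^\nu.\]
Let $l\le\infty$ be the first index at which $\tilde\nu$ and $\nu$ differ. By \eqref{separation}, we have $|s-s^{\tilde\nu}|\le\gamma\lambda^l$. If $l\ge k$, then $\dist(s,K)\le\gamma\lambda^k$. If $l<k$, then \eqref{separation} gives $\dist(s,K)\ge3\gamma\lambda^l\ge3\gamma\lambda^k$.

Choose a continuous function $\chi:\R^4\to[0,1]$ that equals $1$ where $\dist(s,K)\le\gamma\lambda^k$ and $0$ where $\dist(s,K)\ge3\gamma\lambda^k$. We have just shown that $\chi(s)\in\{0,1\}$ at every point of $\RR(T)$ where the principal argument of $\zeta$ jumps. Therefore
\[\exp\big(i\chi(s)\Arg\zeta\big)\]
is a continuous map from $\RR(T)$ to the circle. For $\tilde\nu\in\mathcal N$, its degree on $C_{\tilde\nu}$ is $1$ if $\tilde\nu$ agrees with $\nu$ at all indices less than $k$, and $0$ otherwise. Given finitely many distinct elements of $\mathcal N$, we can choose $k$ so large that these degrees form the identity matrix. Hence the classes of the loops $C_\nu$, $\nu\in\mathcal N$, are linearly independent.
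\end{proof}

\begin{remark}
Proposition \ref{turnover} applies to \eqref{poly}, so infinitely many classes in $H_1$ appear and disappear between any two times of the interval. The dimension $19$ has not been optimized. We do not know whether there is an analytic example in $\R^3$, or a polynomial example with a constant matrix $G$.
\end{remark}

\end{document}
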